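# On the direction of turning points in double quadratic embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mbunga listed the singularities that may occur in two standard embeddings of quadratic problems with a reverse convex constraint. Assuming regularity in the sense of Jongen, Jonker and Twilt (JJT), he showed that turning points without a jump have negative direction. We sharpen these results. For one moving quadratic constraint of arbitrary signature over a polyhedron, a stationary point or local minimizer is a turning point in negative direction if and only if the feasible set vanishes near it. No regularity is assumed. In particular, all stationary points of Type 3 turn in positive direction.

We then classify the smooth shrinking constraint systems that have this last property for every positive definite quadratic objective. Locally, on a dense open set, each regular moving nonconvex stratum lies in a fixed affine subspace. There it consists of level sets of a quadratic polynomial, or of cylinders over plane curves moving by the affine curvature flow. In Mbunga's embedding with several quadratic constraints both directions can occur. Finally, the embeddings are JJT-regular for almost every starting point or for none, according to a Morse condition on the constraints.

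**Keywords:** parametric optimization, pathfollowing methods, generalized critical point, turning point, quadric, affine curvature flow

## 1 Introduction

Let $g_0,\dots,g_m\in C^\infty(\mathbb R^n)$ and $K:=\{x\mid g_j(x)\le0,\ j=1,\dots,m\}$. We study the embedding

$$P(t):\qquad \min\{f(x)\mid x\in M(t)\},\qquad M(t):=\{x\in K\mid g_0(x)+(t-1)\gamma\le0\}.$$

Here $f(x):=(x-x^o)^TD(x-x^o)$, the matrix $D$ is symmetric positive definite, and $\gamma:=g_0(x^o)>0$. The starting point $x^o$ is *admissible* if, in addition, $\nabla g_0(x^o)\ne0$ and $g_j(x^o)<0$ for $j\ge1$. Three special cases will be used.

- $P_1(t)$: $g_0$ and $g_2$ are convex quadratic, $g_1$ is concave quadratic, and the other $g_j$ are affine.
- $P_Q(t)$: $g_0(x)=x^TAx+a^Tx+b_0$ with an arbitrary symmetric $A$, and $g_1,\dots,g_m$ are affine.
- $P_2(t)$: the problem $P_Q(t)$ with $A$ negative semidefinite.

$P_1(t)$ and $P_2(t)$ are the double quadratic embeddings of Mbunga [11]. His Singularity Theorem [11, Theorem 2] assumes JJT-regularity and leaves all of the Types 2–5 possible on the closure of the set of local minimizers. His Theorem 5 adds that turning points without a jump have negative direction. Neither theorem gives the direction of a point of Type 3. This direction decides whether a local minimizer is created or destroyed as $t$ increases.

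We obtain three results.

1. Theorem 1 sharpens the Singularity Theorem. For stationary points and local minimizers of $P_Q(t)$, it makes [11, Theorem 5] an equivalence and removes both regularity and concavity. In a JJT-regular $P_2(t)$, a branch of local minimizers followed with increasing $t$ never runs into a point of Type 3 or 4. For $P_1(t)$ we determine where stationary points of Type 3 can lie, and show that both directions occur there.
2. Theorem 2 is a converse for arbitrary smooth shrinking constraints. It classifies, locally on a dense open set, the regular moving nonconvex strata on which no positive definite quadratic objective loses a local minimizer at a point of Type 3.
3. Theorem 3 gives a necessary and sufficient condition on the constraints under which the choice of $x^o$ alone yields JJT-regularity. By comparison, [11, Theorem 6] perturbs $D$ and the affine part of every constraint, and excludes $t=1$.

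**Earlier work.** The five types are due to Jongen, Jonker and Twilt [9]. Pathfollowing with jumps is developed in [6, 7]. The direction of points of Types 4 and 5 was studied by Gómez Bofill [5], on whom [11] relies. Rückmann and Tammer [15] obtain JJT-regularity from linear-quadratic perturbations. Linear and constant perturbations give nondegeneracy for a single problem [17], or for almost every parameter value [8], but these results do not describe the exceptional parameter values.

The computation in Lemma 1 is the secular function argument from the theory of trust-region subproblems. Martínez [10], Wang, Song and Xia [18], and Ai, Zhang and Yuan [1] use such arguments to characterize and count local minimizers under a single quadratic constraint. Continuous selections of stationary points under a ball constraint are studied in [19].

Domokos [4] studies the creation and annihilation of critical points of a distance function under given curvature flows. Theorem 2 treats an inverse question: it determines the flow from a sign condition imposed for all $D$ and $x^o$. One step of its proof is a form of the Maschke–Pick–Berwald characterization of quadrics ([14, Theorem II.4.5]; see also [13]). We prove that step directly.

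Section 2 fixes the notation. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4. Section 5 gives consequences for pathfollowing.

## 2 Theoretical Background

Consider $\min\{f(x)\mid G_j(x,t)\le0,\ j=0,\dots,m\}$, with $f$ as above and smooth $G_j$. For $P(t)$ we have $G_0=g_0+(t-1)\gamma$ and $G_j=g_j$ for $j\ge1$. The symbol $\nabla$ refers to $x$.

At a feasible point $z=(x,t)$, let $J_0$ be the set of active indices, and let $T$ be the orthogonal complement of the active gradients. The point is *generalized critical* (g.c.) if $\nabla f$ and the active gradients are linearly dependent. We write $\Sigma_{gc}$, $\Sigma_{stat}$ and $\Sigma_{loc}$ for the sets of g.c. points, Karush–Kuhn–Tucker points and local minimizers. LICQ and MFCQ denote the linear independence and Mangasarian–Fromovitz constraint qualifications.

For an index set $J$, let $B$ have the columns $\nabla G_j$, $j\in J$, and put

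$$L:=f+\sum_{j\in J}\mu_jG_j,\qquad \mathcal H_J:=D^2_{(x,\mu)}L=\begin{pmatrix}\nabla^2L&B\\B^T&0\end{pmatrix}.$$

Suppose that $B$ has independent columns. The inertia of $\mathcal H_J$ is then that of $\nabla^2L|_{\ker B^T}$, enlarged by $|J|$ positive and $|J|$ negative eigenvalues. For $v\in\ker B^T$ define four vectors in $\mathbb R^J$:

$$\kappa_j(v):=\nabla^2G_j[v,v],\quad \tau_j(v):=\nabla^3G_j[v,v,v],\quad \sigma_j:=\partial_tG_j,\quad \rho_j(v):=\partial_t\nabla G_j\cdot v .$$

A nonzero kernel vector of $\mathcal H_J$ has the form $e=(v,-\alpha)$, where $v\ne0$, $B^Tv=0$ and $\nabla^2L\,v=B\alpha$. Hence

$$\mu\cdot\kappa(v)=-2v^TDv<0. \tag{1}$$

We put

$$\beta_1:=D^3_{(x,\mu)}L[e,e,e]=\mu\cdot\tau-3\alpha\cdot\kappa,\qquad \beta_2:=\partial_tD_{(x,\mu)}L[e]=\mu\cdot\rho-\alpha\cdot\sigma. \tag{2}$$

We recall the five types [9]. In Types 1–3, LICQ holds, $J=J_0$, and $\mu$ is determined by $\nabla L=0$.

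- **Type 1.** All $\mu_j\neq0$, and $\mathcal H_J$ is nonsingular.
- **Type 2.** Exactly one multiplier $\mu_j$ vanishes, and $\mathcal H_J$ and $\mathcal H_{J\setminus\{j\}}$ are nonsingular. Along the critical curve belonging to $J\setminus\{j\}$, the function $G_j$ has nonzero derivative.
- **Type 3.** All $\mu_j\ne0$, $\mathcal H_J$ has corank one, and $\beta_1\beta_2\ne0$.

In Types 4 and 5 there is a relation $\sum_{j\in J_0}\nu_j\nabla G_j=0$, unique up to a factor, with all $\nu_j\ne0$ and $\sum\nu_j\partial_tG_j\ne0$.

- **Type 4.** $|J_0|\le n$, the form $Q:=\sum\nu_j\nabla^2G_j|_T$ is nonsingular, and $\omega:=p^TQ^{-1}p\ne0$. Here $p$ is the projection of $\nabla f$ onto $T$.
- **Type 5.** $|J_0|=n+1$, and $\nabla f$ is not in the span of any $n-1$ active gradients.

$P(t)$ is *JJT-regular* if every g.c. point with $t\le1$ has one of these types.

**Definition 1** ([5, 11]). A g.c. point $(\bar x,\bar t)$ is a *turning point in negative direction* if all nearby g.c. points have $t\le\bar t$. It is one in *positive direction* if they all have $t\ge\bar t$. For short, we call the point negative or positive.

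**Definition 2.** A feasible point $(\bar x,\bar t)$ of $P(t)$ is a *dead end* if some neighbourhood of $\bar x$ misses $M(t)$ for all $t>\bar t$. Equivalently, $G_0$ is active and $\bar x$ is a local minimizer of $g_0$ on $K$.

Every dead end is a g.c. point, by the Fritz John conditions, and is clearly negative.

Near a point of Type 3, the g.c. points and their multipliers form the curve $D_{(x,\mu)}L=0$, with tangent $(e,0)$. Differentiating twice along the curve and multiplying by $e$ gives $t''=-\beta_1/\beta_2$. Thus

$$\text{a point of Type 3 is positive if }\beta_1\beta_2<0,\text{ and negative if }\beta_1\beta_2>0. \tag{3}$$

The vanishing eigenvalue of $\mathcal H_J$ has derivative $\beta_1/|e|^2\ne0$ along this curve. So if all $\mu_j>0$ and $\nabla^2L|_T\succeq0$, one half of the curve consists of local minimizers, and the point lies in $\operatorname{cl}\Sigma_{loc}$.

Finally, the substitution $s=(t-1)\gamma$ preserves types and directions. It turns $G_0$ into $g_0+s$, so that the constraints of $P(t)$ no longer depend on $x^o$.

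## 3 Properties of the embedding

**Theorem 1 (Singularity Theorem).**

**A)** *Let $\bar z=(\bar x,\bar t)$ be a g.c. point of $P(t)$ of one of the five types.*

*(i) If $G_0$ is inactive, then $\bar z$ is of Type 1.*

*(ii) Points of Types 1 and 2 are not turning points. A point of Type 5 is a dead end if MFCQ fails, and is not a turning point otherwise.*

*(iii) Let $\bar z\in\operatorname{cl}\Sigma_{loc}$ be of Type 4. Then $\bar x$ is a nondegenerate stationary point of $g_0$ on $K$, whose reduced Hessian has index 0 or 1. For index 0, $\bar z$ is a dead end. For index 1, $\bar z$ is positive.*

*(iv) Let $\bar z\in\operatorname{cl}\Sigma_{loc}$. Suppose that the active functions $G_j(\cdot,\bar t)$ are convex and are simultaneously negative at some point. Then $\bar z$ is of Type 1, 2 or 5 and is not a turning point, and $\bar x$ is a global minimizer of $P(\bar t)$.*

**B)** *For $P_Q(t)$ the following holds.*

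*(i) A point of Type 3 is positive if and only if $\mu_0>0$. In particular, every stationary point of Type 3 is positive. In $P_2(t)$ all points of Types 3 and 4 are positive, and those of Type 4 in $\operatorname{cl}\Sigma_{loc}$ lie on edges of $K$.*

*(ii) Without any regularity assumption, a point of $\Sigma_{stat}\cup\Sigma_{loc}$ is negative if and only if it is a dead end. If $A$ is negative definite, this holds for every point of $\Sigma_{gc}$.*

**C)** *For $P_1(t)$, let $\bar x\in K$ and $g_0(\bar x)>0$. A stationary point $(\bar x,\bar t)$ of Type 3 can exist only if*

- *$g_1(\bar x)=0$,*
- *$\nabla g_0(\bar x)$ and the gradients of the active $g_j$, $j\geq 1$, are linearly independent, and*
- *some $v$ orthogonal to these gradients satisfies $\nabla^2g_1[v,v]<0$.*

*Conversely, suppose these conditions hold, and prescribe either direction. Then there are $D$, an admissible $x^o$ and $\bar t\in(0,1)$ such that $(\bar x,\bar t)$ is a point of Type 3 in $\operatorname{cl}\Sigma_{loc}$ with that direction.*

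**Remark 1.** Part A(iv) removes Type 3 from the list in [11, Theorem 2 A(iv)]. Part C shows that B does not extend to $P_1(t)$.

The proof uses two lemmas.

**Lemma 1.** *Let $f$ be a strictly convex quadratic function and $g$ a quadratic function on an affine space. Suppose that $\nabla g(\bar x)\ne0$ and $\nabla f(\bar x)+\bar\mu\nabla g(\bar x)=0$. If $\bar\mu\ge0$, or if $g$ is concave, then there are points $x$ arbitrarily close to $\bar x$ such that $g(x)<g(\bar x)$ and $\nabla f(x),\nabla g(x)$ are linearly dependent.*

*Proof.* In suitable affine coordinates, $\bar x=0$ and, up to constants,

$$g=\tfrac12\sum a_ix_i^2+b\cdot x,\qquad f=\tfrac12|x|^2-\bar\mu\,b\cdot x,\qquad b\neq0.$$

Put $c_i:=1+\bar\mu a_i$. The equation $\nabla f+(\bar\mu+\delta)\nabla g=0$ reads $(c_i+\delta a_i)x_i=-\delta b_i$.

If some $c_i=0$, then $a_i<0$ under either hypothesis. The whole $x_i$-axis solves the equation with $\delta=0$, and $g$ is strictly concave on this axis. This gives the required points.

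Otherwise the equation has a smooth solution $x(\delta)$ near $\delta=0$. For $\psi(\delta):=g(x(\delta))$ we compute

$$\psi'(\delta)=-\sum\frac{b_i^2c_i^2}{(c_i+\delta a_i)^3},\qquad \psi''(0)=3\sum\frac{a_ib_i^2}{c_i^2}.$$

If $\psi'(0)\ne0$, we are done. If $\psi'(0)=0$, then $\sum b_i^2/c_i=0$, and therefore

$$\bar\mu\,\psi''(0)=3\sum\frac{(c_i-1)b_i^2}{c_i^2}=-3\sum\frac{b_i^2}{c_i^2}<0.$$

Under either hypothesis this forces $\psi''(0)<0$. ∎

**Lemma 2.** *Let the $G_j$ be independent of $D$ and $x^o$, and let LICQ hold at a feasible point $\bar z$ with active set $J$. Let $v\in T$ and $\mu,\alpha,\delta\in\mathbb R^J$ satisfy*

$$\mu_j>0\ (j\in J),\qquad \mu\cdot\kappa(v)<0,\qquad \mu\cdot\delta>0,\qquad \beta_1\beta_2\ne0,$$

*where $\beta_1,\beta_2$ are the right-hand sides in (2). Then there is $\xi$ with $B^T\xi=\delta$ and the following property. For every small $\varepsilon>0$, with $x^o=\bar x+\varepsilon\xi$ and a suitable $D\succ0$, the point $\bar z$ is of Type 3, lies in $\operatorname{cl}\Sigma_{loc}$, and has multiplier $\mu$ and kernel vector $(v,-\alpha)$.*

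*Proof.* Put $N:=\sum\mu_j\nabla^2G_j$, $r:=B\alpha-Nv$ and $b:=B\mu$. Then $r\cdot v=-\mu\cdot\kappa>0$ and $b\cdot v=0$. Solve $B^T\xi=\delta$, and add a multiple of $v$ to $\xi$ so that $r\cdot\xi=0$. We have $b\cdot\xi=\mu\cdot\delta>0$.

Let $\Pi$ be the orthogonal projection onto $\{v,\xi\}^\perp$, and define

$$2D:=\frac{rr^T}{r\cdot v}+\frac1\varepsilon\Big(\frac{bb^T}{b\cdot\xi}+\Pi\Big).$$

The bracket is positive semidefinite with kernel $\mathbb Rv$, so $D\succ0$. Moreover,

$$\nabla f(\bar x)=-2\varepsilon D\xi=-B\mu,\qquad \nabla^2L\,v=r+Nv=B\alpha .$$

For small $\varepsilon$, the matrix $\nabla^2L=2D+N$ is positive definite on a fixed complement of $v$ in $T$. Hence $\nabla^2L|_T$ is positive semidefinite with kernel $\mathbb Rv$. The observation after (3) completes the proof. ∎

**Proof of Theorem 1.**

**A(i).** If $G_0$ is inactive, the problem is locally independent of $t$. Each of the Types 2–5 requires a derivative with respect to $t$ to be nonzero, so they are excluded.

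**A(ii).** In Types 1 and 2, $\mathcal H_{J_0}$ is nonsingular. The implicit function theorem gives g.c. points for all $t$ near $\bar t$.

In Type 5, normalize $\nu_0=1$. The functions $y_j=-g_j$, $j\in J_0\setminus\{0\}$, are local coordinates. In them, $K$ is the nonnegative orthant and $\partial g_0/\partial y_j=\nu_j$ at $\bar x$. MFCQ fails exactly when all $\nu_j>0$, and then $\bar z$ is a dead end.

If some $\nu_k<0$, then $g_0$ decreases along the $y_k$-axis. This gives feasible points with $t>\bar t$ and $n$ active constraints. The points $(\bar x,t)$ with $t<\bar t$ also have $n$ active constraints. All these are g.c. points, so $\bar z$ is not a turning point.

**A(iii).** First let $\bar z$ be any point of Type 4. Normalize $\nu_0=1$ and put $I:=J_0\setminus\{0\}$. Since $p\ne0$, the vector $\nabla f$ and any proper subset of the active gradients are linearly independent. Hence the nearby g.c. points have active set $J_0$ and are given by

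$$\varepsilon\nabla f+\nabla g_0+\sum_{j\in I}\tilde\nu_j\nabla g_j=0,\qquad g_j=0\ \ (j\in I),$$

with $(\varepsilon,\tilde\nu)$ near $(0,\nu)$. As $Q$ is nonsingular, the solutions form a curve $x(\varepsilon)$ with $x'(0)=u:=-Q^{-1}p$. On this curve $g_0$ equals $g_0+\sum_I\nu_jg_j$, whose gradient vanishes at $\bar x$. Therefore

$$t(\varepsilon)=\bar t-\frac{\omega}{2\gamma}\,\varepsilon^2+o(\varepsilon^2). \tag{4}$$

Put $T':=T\cap p^\perp$. The splitting $T=\mathbb Ru\oplus T'$ is $Q$-orthogonal, and $Q[u,u]=\omega$.

Now let $\bar z\in\operatorname{cl}\Sigma_{loc}$. We claim that all $\nu_j>0$ and that $Q\succeq0$ on $T'$.

Suppose that $x(\varepsilon)$ is a local minimizer for a sequence of nonzero $\varepsilon\to0$. LICQ holds at these points, and the multipliers $1/\varepsilon$ and $\tilde\nu_j/\varepsilon$ are nonnegative. The tangent spaces converge to $T'$. We multiply the second order necessary condition by $\varepsilon$ and pass to the limit, which proves the claim.

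Otherwise $\bar x$ itself is a local minimizer. Since $p\ne0$, its Fritz John multiplier for $f$ vanishes, so all $\nu_j>0$. If $Q$ were negative on a vector of $T'$, a small perturbation would give $\xi\in T$ with $Q[\xi,\xi]<0$ and $p\cdot\xi<0$. Along a curve in $\{g_j=0,\ j\in I\}$ with tangent $\xi$, both $g_0$ and $f$ would decrease. This contradiction proves the claim.

By nonsingularity, $Q\succ0$ on $T'$. If $\omega>0$, then $Q\succ0$, so $\bar x$ is a local minimizer of $g_0$ on $K$. If $\omega<0$, then $Q$ has index 1, and $\bar z$ is positive by (4).

**A(iv).** The hypothesis implies MFCQ at $\bar z$. Nearby local minimizers are therefore stationary with bounded multipliers, and so $\bar z$ is stationary. This gives $p=0$, which excludes Type 4. The Lagrangian has a positive definite Hessian everywhere, which excludes Type 3 and proves global minimality. Now apply (ii).

**B(i).** At a point of Type 3, formulas (1) and (2) give

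$$\mu_0\,v^TAv=-v^TDv<0,\qquad \beta_1\beta_2=6\gamma\,\alpha_0^2\,v^TAv .$$

By (3), the point is positive exactly when $\mu_0>0$. If $A\preceq0$, the first formula forces $\mu_0>0$.

At a point of Type 4 of $P_2(t)$, the form $Q=2A|_T$ is negative definite. Hence $\omega<0$, and the point is positive by (4). If it lies in $\operatorname{cl}\Sigma_{loc}$, then $\dim T=1$ by A(iii).

**B(ii).** Let $\bar z$ not be a dead end. We must find g.c. points near $\bar z$ with $t>\bar t$. If $G_0$ is inactive, the points $(\bar x,t)$ will do. So assume that $G_0$ is active and that $\bar x$ is not a local minimizer of $g_0$ on $K$.

Let $C$ be the tangent cone of $K$ at $\bar x$, so that $K=\bar x+C$ near $\bar x$. Put $V:=C\cap(-C)$, $b:=\nabla g_0(\bar x)$ and $c:=\nabla f(\bar x)$. It suffices to find points $x\to\bar x$ with the following property:

> (G) $g_0(x)<g_0(\bar x)$, and $x-\bar x$ lies in a face $F$ of $C$ such that the restrictions of $\nabla f(x)$ and $\nabla g_0(x)$ to $\operatorname{span}F$ are linearly dependent.

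Indeed, $F^\perp$ is spanned by gradients of affine constraints active at $x$. So $x$ is a g.c. point for $t=1-g_0(x)/\gamma>\bar t$.

Let first $\bar z\in\Sigma_{stat}\cup\Sigma_{loc}$.

*Case 1: some face $F\perp b$ of $C$ contains a vector $\xi$ with $\xi^TA\xi<0$.*

On $F$ we have $g_0(\bar x+\xi)=g_0(\bar x)+\xi^TA\xi$. Every $\xi\in F$ with $\xi^TA\xi\le0$ satisfies $c\cdot\xi\ge0$. For a stationary point this follows from the multiplier rule. For a local minimizer it holds because $\xi$ is a feasible direction. Hence

$$f(\bar x+\xi)\ge f(\bar x)+\xi^TD\xi\quad\text{on}\quad F_\varepsilon:=\{\xi\in F\mid \xi^TA\xi\le-\varepsilon\}.$$

The set $F_\varepsilon$ contains a vector of length $O(\sqrt\varepsilon)$. So minimizers $\xi_\varepsilon$ of $f(\bar x+\cdot)$ on $F_\varepsilon$ tend to $0$ as $\varepsilon\downarrow0$. The Fritz John conditions on the smallest face containing $\xi_\varepsilon$ give (G) for $\bar x+\xi_\varepsilon$.

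*Case 2: there is no such face.*

By [2], $\bar x$ is a local minimizer of $g_0$ on $K$ if and only if $b\cdot\xi\ge0$ on $C$ and $\xi^TA\xi\ge0$ on $C\cap b^\perp$. If the first condition held, $C\cap b^\perp$ would be a face, and the second would hold as well. So $b\cdot\xi<0$ for some $\xi\in C$. It follows that

$$c\cdot\xi\ge0\quad\text{for all }\xi\in C\text{ with }b\cdot\xi\le0. \tag{5}$$

For a stationary point, (5) is immediate. For a local minimizer it holds when $b\cdot\xi<0$, and then in general by continuity.

If $b\not\perp V$, take $F=V$. Otherwise take a face $F=V+\mathbb R_+r$ with $b\cdot r<0$. Such a face exists because $C/V$ is generated by its extreme rays. In both situations (5) yields $\bar\mu\ge0$ with $c+\bar\mu b\perp F$. We apply Lemma 1 on $\bar x+\operatorname{span}F$.

It remains to check, in the second situation, that the resulting points lie in $\bar x+F$. Since Case 1 fails for the face $V$, we have $A\succeq0$ on $V$. For small $u\in V$ and small $\theta\le0$,

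$$g_0(\bar x+u+\theta r)-g_0(\bar x)=u^TAu+\theta\,(b\cdot r+2u^TAr+\theta\,r^TAr)\ge0 .$$

The points from Lemma 1 therefore have $\theta>0$, and (G) holds.

Finally, let $A\prec0$ and let $\bar z$ be any g.c. point. There are three possibilities.

- $V=\{0\}$. Some extreme ray $r$ of $C$ has $b\cdot r\le0$, since $\bar x$ is not a local minimizer of $g_0$. The points on the corresponding edge satisfy (G).
- $V\ne\{0\}$ and $b\perp V$. The nearby level sets of $g_0$ in $\bar x+V$ are small ellipsoids around $\bar x$. The minimizers of $f$ on them satisfy (G).
- $b\not\perp V$. If the gradients of the active affine constraints are dependent, then all nearby points of $\bar x+V$ are g.c. points, including those with smaller $g_0$. Otherwise the g.c. relation gives $c+\bar\mu b\perp V$ for some real $\bar\mu$, and Lemma 1 applies on $\bar x+V$.

**C.** Necessity follows from A(i) and (1), since only $g_1$ can make $\mu\cdot\kappa$ negative.

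For the converse, use the parameter $s$. Choose positive $\mu_j$, with $\mu_1$ so large that $\mu\cdot\kappa(v)<0$. By (2),

$$\beta_1\beta_2=3\alpha_0\,(\alpha\cdot\kappa).$$

Since $\kappa_1\ne0$, we obtain either sign by fixing $\alpha_0=1$ and varying $\alpha_1$. Apply Lemma 2 with $\delta_0=1$ and all other $\delta_j$ negative and close to zero. For small $\varepsilon$, the point $x^o$ is admissible and $g_0(x^o)>g_0(\bar x)>0$. Thus $\bar t=1-g_0(\bar x)/g_0(x^o)\in(0,1)$. ∎

### 3.1 Illustrative examples

**Example 1.** Let $K=[-1,1]^2$, $g_0=\frac32-|x|^2$, $D=I$ and $x^o=(\frac12,\frac14)$. For small $\theta>0$, the point $(1,-\theta)$ is a strict local minimizer at $t=(11+16\theta^2)/19$. Its multipliers are $\mu_0=1+1/(4\theta)$ and $2\mu_0-1$. The limit $((1,0),11/19)$ is of Type 4 with $\omega=-1/8$, and is therefore positive.

In [11, Theorem 2C and Remark 3], every point of Type 4 in $\operatorname{cl}\Sigma_{loc}$ counts as a point without a jump. The example shows that [11, Theorem 5] must be restricted, for Type 4, to points approached by local minimizers from $t<\bar t$. By A(iii), these are dead ends.

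**Example 2.** Let $n=3$, $g_1=1-|x|^2$, $g_0=|x-(1,2,0)|^2-1$ and $\bar x=(1,0,0)$, with the other constraints inactive. The conditions in C hold with $v=(0,0,1)$. So two spheres suffice to produce both directions.

**Example 3.** Let $n=2$, $g_0=1-x_1^2$ and $D=I$. An interior point $(0,x_2)$ of $K$ with $x_2\ne x_2^o$ is a g.c. point when $G_0$ is active. No nearby point with $x_1\ne0$ is a g.c. point. So the point is negative, although it is not a dead end. The last sentence of B(ii) therefore fails for semidefinite $A$.

### 3.2 On the role of quadrics

We now ask which other embeddings share property B(i). Let $G_0,\dots,G_m$ be arbitrary smooth functions of $(x,t)$, independent of $D$ and $x^o$, with $\partial_tG_j\ge0$ everywhere. Fix $J$, and let $S$ be a relatively open subset of the set of feasible $(x,t)$ with active set $J$. At each point of $S$ we assume:

- **(S1)** LICQ holds ($S$ is *regular*);
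- **(S2)** $\sigma\ne0$ ($S$ is *moving*);
- **(S3)** $\kappa(v)$ has a negative component for some $v\in T$ ($S$ is *nonconvex*).

These conditions hold at every stationary point of Type 3. Condition (S3) follows from (1). If $\sigma=0$, then $\partial_tG_j\ge0$ forces $\rho=0$, and so $\beta_2=0$.

The slices of $S$ at fixed $t$ have dimension $d:=n-|J|\ge1$. We call $S$ *one-sided* if, for all $D\succ0$ and all $x^o$, it contains no negative point of Type 3 belonging to $\operatorname{cl}\Sigma_{loc}$.

**Theorem 2.** *Under these assumptions, $S$ is one-sided if and only if the following holds near every point of a dense open subset of $S$. The slices lie in an affine subspace $E$ of dimension $d+1$ that does not depend on $t$, and they have one of two forms:*

*(a) $\{x\in E\mid q(x)=c(t)\}$, where $q$ is a quadratic polynomial on $E$, $\nabla q\ne0$ and $c'\ne0$;*

*(b) $\{y=\eta(u_1,t)\}$ in affine coordinates $(u_1,\dots,u_d,y)$ on $E$, where*

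$$(\partial_t\eta)^3=k(t)\,\partial_{u_1}^2\eta\ne0 .$$

*If $S$ is one-sided, then all its stationary points of Type 3 are positive, and (a) holds near every point at which some $\kappa_j$ is a quadratic form of rank at least 2.*

Up to a change of the time variable, the equation in (b) is the affine curvature flow [16], whose normal speed is the cube root of the curvature.

*Proof.* **Step 1 (a pointwise criterion).** We show that $S$ is one-sided if and only if, at each point of $S$ and for each $v\in T$, there is a number $\lambda=\lambda(v)$ with

$$\kappa(v)=\lambda\sigma,\qquad \tau(v)=3\lambda\rho(v). \tag{6}$$

If (6) holds, then $\beta_1=3\lambda\beta_2$. At a stationary point of Type 3 we have $\mu\cdot\sigma\ge0$, so (1) gives $\lambda<0$. The point is positive by (3).

Conversely, let $S$ be one-sided and take $v$ as in (S3). The set $O$ of componentwise positive $\mu$ with $\mu\cdot\kappa(v)<0$ is open and nonempty. Regard $\beta_1$ and $\beta_2$ as linear forms in $(\mu,\alpha)$. By Lemma 2 and (3), $\beta_1\beta_2\le0$ on $O\times\mathbb R^J$.

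Since $\sigma\ne0$, this open set meets the hyperplane $\beta_2=0$, across which $\beta_2$ changes sign. Hence $\beta_1$ vanishes on an open part of that hyperplane, and $\beta_1=3\lambda\beta_2$ for some $\lambda$. This is (6) for an open set of vectors $v$. With $\lambda=\kappa(v)\cdot\sigma/|\sigma|^2$, the equations (6) are polynomial in $v$, so they hold on all of $T$.

**Step 2 (graph form).** Two systems that define $S$ locally and satisfy LICQ differ by a smooth invertible matrix factor $U(x,t)$. Write $U'$ for its derivative in the direction $v$. Multiplication by $U$ replaces $(\kappa,\tau,\sigma,\rho)$ by

$$(U\kappa,\ \ U\tau+3U'\kappa,\ \ U\sigma,\ \ U\rho+U'\sigma).$$

This preserves (6). In linear coordinates $(u,y)\in\mathbb R^d\times\mathbb R^{|J|}$, write $S$ locally as $y=h(u,t)$, with $(u,t)$ in a small box. From now on, subscripts on functions denote derivatives. Condition (6) becomes

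$$h_{vv}=\lambda h_t,\qquad h_{vvv}=3\lambda h_{vt}\qquad(v\in\mathbb R^d). \tag{7}$$

Here $h_t\ne0$, and $\lambda$ is a nonzero quadratic form in $v$ with smooth coefficients. In Steps 3–6 we assume (7).

**Step 3 (reduction to a hypersurface).** Differentiate the first equation of (7) in the direction $v$, and compare with the second. This gives

$$2\lambda h_{vt}=(\partial_v\lambda)h_t,$$

where $\partial_v$ acts on $u$. Thus $h_{vt}$ is parallel to $h_t$ whenever $\lambda(v)\ne0$, and by continuity for all $v$. So $h_t=\phi(u,t)e(t)$ with $\phi>0$ and $|e|=1$.

Now $h_{vv}=\lambda\phi e$. Computing $h_{vvt}$ in two ways gives

$$(\lambda\phi)_t\,e+\lambda\phi\,e'=\phi_{vv}\,e .$$

Since $e'\perp e$, we get $e'=0$. The components of $h$ orthogonal to $e$ are therefore affine in $u$ and independent of $t$. They define $E$.

We replace $h$ by the scalar function $e\cdot h$ and put $w:=1/h_t$. Then (7) is equivalent to $wh_{vvv}+3w_vh_{vv}=0$. After polarization this reads

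$$wh_{ijk}+w_ih_{jk}+w_jh_{ik}+w_kh_{ij}=0. \tag{8}$$

**Step 4 (integrability).** Let $H\neq0$ and $W$ be the Hessians of $h$ and $w$ with respect to $u$. Differentiate (8) with respect to $u_l$ and antisymmetrize in $k,l$:

$$w_{il}h_{jk}+w_{jl}h_{ik}=w_{ik}h_{jl}+w_{jk}h_{il}.$$

Contraction with $v_iv_j$ shows that $Wv=a(v)Hv$ for some number $a(v)$ whenever $Hv\neq0$.

If $H$ has rank one, the range of $W$ lies in that of $H$. Being symmetric, $W$ is then a multiple of $H$. If $H$ has rank at least two, linearity gives $a(v)=a(v+v')=a(v')$ whenever $Hv$ and $Hv'$ are independent. Hence $a(v)$ does not depend on $v$. In both cases

$$W=aH \tag{9}$$

with a smooth function $a(u,t)$.

**Step 5 (rank at least two).** Differentiating (9) gives $a_kh_{ij}=a_jh_{ik}$. If $\nabla_ua\ne0$, all rows of $H$ would be multiples of $\nabla_ua$. Hence $a=a(t)$, and $w=ah+\ell$ with $\ell$ affine in $u$. The function $R:=\frac12ah^2+\ell h$ satisfies

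$$R_{vvv}=wh_{vvv}+3w_vh_{vv}=0 .$$

So $R$ is a polynomial of degree at most two in $u$. The polynomial

$$q^t(u,y):=\tfrac12a(t)y^2+\ell(u,t)y-R(u,t)$$

depends smoothly on $t$, vanishes on the slice, and satisfies $\partial_yq^t=w\ne0$ there. Differentiating $q^t(u,h(u,t))=0$ with respect to $t$ shows that $\partial_tq^t+1$ also vanishes on the slice.

No open piece of the slice lies in a hyperplane, because $H\ne0$. Thus $q^t$ is irreducible of degree two. Coprime polynomials on $\mathbb R^{d+1}$ cannot both vanish on a $d$-dimensional manifold. Therefore

$$\partial_tq^t=b(t)q^t-1$$

with a smooth scalar function $b$. Solving this linear equation gives $q^t=c_1(t)\,(q^{\bar t}-c(t))$, with $c_1>0$ and $c'=1/c_1$. This is (a).

**Step 6 (rank one on an open set).** Let $v(u,t)$ be a smooth field in $\ker H$. By (9), $Wv=0$. Also

$$\partial_tH=\nabla_u^2(1/w)=-w^{-2}W+2w^{-3}\,\nabla_uw\,\nabla_uw^T .$$

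Differentiating $v^THv=0$ with respect to $t$ gives $v^T(\partial_tH)v=0$, so $w_v=0$. Consequently $(\partial_tH)v=0$, and (8) gives $(\partial_{u_k}H)v=0$.

All first derivatives of $v$ therefore lie in $\ker H$, and so $\ker H$ is constant. We may take it to be $\{u_1=0\}$. For $i\ge2$, the function $h_i$ is constant, because $h_{ij}=0$ and $h_{it}=-w_i/w^2=0$. After a linear change of the coordinate $y$, we have $h=\eta(u_1,t)$. Now (8) says that $w^3\eta_{11}$ is independent of $u_1$. This is (b).

The points covered by Steps 5 and 6 form a dense open subset of $S$. If some $\kappa_j$ has rank at least two at a point, then so do $\lambda$ and $H$, and Step 5 applies there.

**Step 7 (sufficiency).** In case (a), describe $S$ by $q-c(t)$ and the affine equations of $E$. Then $\tau=\rho=0$ and $\kappa$ is parallel to $\sigma$, so (6) holds. In case (b), (8) holds, and hence so does (7). By Step 2 and continuity, (6) holds throughout $S$. ∎

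**Remark 2.** Let $n\ge3$, and consider $P(t)$, with the parameter $s$, on an open set where the fixed constraints are inactive, $\nabla g_0\ne0$ and $\nabla^2g_0\prec0$. By Theorem 2, the corresponding stratum is one-sided if and only if $g_0$ is locally a function of a quadratic polynomial.

## 4 Regularization

A *critical point of $g_0$ on $K$* is a point of $K$ at which $\nabla g_0$ lies in the span of the active gradients $\nabla g_j$, $j\geq 1$. It is *nondegenerate* if its multipliers are nonzero and its reduced Hessian is nonsingular. Consider the condition

**(M)** LICQ holds on $K$, and all critical points of $g_0$ on $K$ with $g_0\ge0$ are nondegenerate.

**Theorem 3.** *Fix $D\succ0$, and let $\Omega:=\{g_0>0\}$ be nonempty. If (M) holds, then $P(t)$ is JJT-regular for almost every $x^o\in\Omega$. If (M) fails, it is JJT-regular for no $x^o\in\Omega$.*

We use the endpoint map from the theory of focal points [12, §6]. The additional observation is that, by (1), scaling the multipliers always moves a simple zero eigenvalue. This replaces the perturbation of $D$ in [11, 15].

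*Proof.* **Step 1 (necessity).** Let $P(t)$ be JJT-regular. Suppose that LICQ for $K$ fails at $x$. For very negative $t$, the point $(x,t)$ is then a g.c. point with $G_0$ inactive that is not of Type 1. This contradicts Theorem 1 A(i).

Next, let $x$ be a critical point of $g_0$ on $K$ with $g_0(x)\ge0$. At the value $t\le1$ that makes $G_0$ active, LICQ fails. So $(x,t)$ is of Type 4 or 5, and the definitions of these types give nondegeneracy.

**Step 2 (points without LICQ).** Assume (M). The feasible points with $t\le1$ at which LICQ fails come from the critical points in (M). These are countable in number and independent of $x^o$. They satisfy all conditions of Type 4 or 5 that do not involve $f$.

For Type 4, $\omega$ is a nonzero polynomial in $x^o$. For Type 5, $x^o$ has to avoid finitely many hyperplanes. So only a null set of starting points is excluded.

**Step 3 (points with LICQ).** Use the parameter $s$. For each $J$, let

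$$N_J:=\{(x,\mu,s)\mid G_j=0\ (j\in J),\ B\text{ has independent columns}\},\qquad \Phi_J:=x+\tfrac12D^{-1}B\mu .$$

Then $N_J$ is a manifold of dimension $n+1$, and $\nabla L=0$ means $\Phi_J=x^o$. The matrix $\mathcal H_J$ does not depend on $x^o$. Put $N_J^j:=N_J\cap\{\mu_j=0\}$, and let $Z_J\subset N_J$ be the set where $\mathcal H_J$ has corank one.

Locally, $Z_J$ is the zero set of a simple eigenvalue. By (1), the derivative of this eigenvalue in the direction $(0,\mu,0)$ is

$$\mu\cdot\kappa(v)/|e|^2<0 .$$

This direction is tangent to $N_J$, and also to $N_J^j$ at points of $N_J^j$. Hence $Z_J$ is a manifold of dimension $n$, and $Z_J\cap N_J^j$ is one of dimension $n-1$. By the same argument, the subset of $N_J^j$ where $\mathcal H_{J\setminus\{j\}}$ has corank one is a manifold of dimension $n-1$. So is $N^i_J\cap N_J^j$ for $i\ne j$.

By Sard's theorem, almost every $x^o$ has the following two properties for all $J$ and $j$. It is a regular value of $\Phi_J$ on each of $N_J$, $Z_J$ and $N_J^j$. It also avoids the images of the manifolds of dimension $n-1$ just listed. Fix such an $x^o$, and consider a g.c. point with LICQ and active set $J$.

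Regularity on $N_J$ means that the matrix $(\mathcal H_J\mid\partial_sD_{(x,\mu)}L)$ has full row rank. So $\mathcal H_J$ has corank at most one. If the corank is one, then $\beta_2\ne0$ and $\ker d\Phi_J=\mathbb R(e,0)$.

Suppose that no multiplier vanishes. If $\mathcal H_J$ is nonsingular, the point is of Type 1. Otherwise $\Phi_J|_{Z_J}$ is a local diffeomorphism, so $(e,0)$ is not tangent to $Z_J$. This says that $\beta_1\ne0$, and the point is of Type 3.

Suppose that $\mu_j=0$. Then no other multiplier vanishes. Both $\mathcal H_J$ and $\mathcal H_{J\setminus\{j\}}$ are nonsingular, since their corank is at most one and corank one has been excluded. If $G_j$ had derivative zero along the critical curve of $J\setminus\{j\}$, the tangent of that curve would give a nonzero vector in the kernel of $d(\Phi_J|_{N_J^j})$. This contradicts regularity, so the point is of Type 2. ∎

**Remark 3.** For arbitrary data, (M) holds after replacing $g_0$ by $g_0+a^Tx$ and $g_j$ by $g_j+b_j$, for almost all $(a,b)\in\mathbb R^{n+m}$. This is the argument of [17]. Sard's theorem gives LICQ for almost all $b$. One then takes $-a$ to be a regular value of the maps $(x,\nu)\mapsto\nabla g_0+\sum\nu_j\nabla g_j$ over the strata of $K$, outside the images of $\{\nu_j=0\}$.

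Thus $2n+m$ parameters, including $x^o$, always suffice, and no Hessian is changed. In [11, Theorem 6] there are $\frac12n(n+1)+(m+1)(n+1)$ parameters.

**Remark 4.** At a point of Type 3, $\Phi_J|_{Z_J}$ is a local diffeomorphism. The point therefore persists, with its direction, under small changes of $x^o$. So under (M), both directions in Theorem 1 C also occur in JJT-regular problems, arbitrarily close to $\bar x$.

## 5 Some applications

### 5.1 The general quadratic optimization problem

Let $q$ be a quadratic function on a polytope $K$, and let $\hat x\in K$. The search for a point of $K$ with $q\le q(\hat x)-\varepsilon$ leads to $P_Q(t)$ with $g_0=q-q(\hat x)+\varepsilon$. For indefinite $q$, [11] instead adds a variable and uses $P_1(t)$. Theorem 1 shows an advantage of working with $P_Q(t)$ directly.

**Corollary 1.** *Let $P_Q(t)$ be JJT-regular. Let $(\bar x,\bar t)$, $\bar t\le1$, be a limit of local minimizers $(x_k,t_k)$ with $t_k<\bar t$. Then it is of Type 1, 2 or 5, or it is a dead end of Type 4. The last case does not occur in $P_2(t)$.*

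*Proof.* The point is not positive. If it were of Type 3, it would be stationary by LICQ. Now apply Theorem 1 A(iii) and B(i). ∎

### 5.2 The concave case

**Corollary 2.** *Consider $P_2(t)$ with $K$ compact and $x^o\in K$. Assume that $A\prec0$ or that $P_2(t)$ is JJT-regular. Then there is a continuous path $t\mapsto(x(t),t)$ in $\Sigma_{gc}$ that starts at $(x^o,0)$ and ends at $t=1$ or at a dead end. It reaches $t=1$ if $g_0$ has no local minimizer on $K$ with positive value.*

*Proof.* The set $X:=\Sigma_{gc}\cap\{0\le t\le1\}$ is compact and semialgebraic. A continuous semialgebraic function on such a set admits a finite triangulation in which it is affine on each simplex [3, Chapter 4]. We apply this to the function $t$.

By Theorem 1, a point of $X$ with $t<1$ that is not a dead end is not a local maximizer of $t$ on $X$. It therefore lies in a simplex that has a vertex with larger $t$. Move to this vertex along a segment, and repeat. The parameter increases strictly, and there are only finitely many vertices. ∎

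These results do not remove dead ends. A branch of local minimizers may also still end at a point of Type 2, so the path in Corollary 2 need not stay in $\Sigma_{loc}$.
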